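# The Tight Sample Complexity of Multi-level Monte Carlo Distributionally Robust $Q$-learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** S. Wang, Si, Blanchet and Zhou (2023) bounded the expected sample complexity of multi-level Monte Carlo $Q$-learning with Kullback–Leibler uncertainty by $\tilde O(|S||A|(1-\gamma)^{-5}\epsilon^{-2}p_\wedge^{-6}\delta^{-4})$. Here $p_\wedge$ is the smallest positive nominal probability and $\delta=O(p_\wedge)$ is the radius. We determine the worst-case complexity of the algorithm they analyze. For a fixed geometric parameter $g\in(1/2,3/4)$, it is $\tilde\Theta(|S||A|(1-\gamma)^{-3-\theta}\epsilon^{-2})$, where $\theta=\log_2\frac1{1-g}$. Taking $g$ slightly above $1/2$ gives $\tilde\Theta(|S||A|(1-\gamma)^{-4}\epsilon^{-2})$, which improves the best published model-free bounds. Neither these bounds nor the stepsizes depend on $p_\wedge$ or $\delta$, even logarithmically. The lower bounds hold for all deterministic stepsizes. We also find the exact radius at which a uniform mean-square guarantee fails.

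## 1 Introduction

A policy trained in a simulator can perform badly when the real dynamics differ slightly. Distributionally robust (DR) reinforcement learning guards against this by optimizing the worst value over a ball of models. The robust Bellman operator is nonlinear in the nominal model, so a single sampled transition no longer estimates it without bias.

Liu et al. (2022) removed this bias by multi-level Monte Carlo (MLMC). S. Wang et al. (2023) made the expected cost of an update finite and proved the first sample complexity bound. They conjectured that the horizon exponent should be $4$, that the bound should stay finite as $\delta\downarrow0$, and that their restriction on $\delta$ is unnecessary. They also asked for a lower bound for the algorithm, and noted that their stepsizes require the unknown $p_\wedge$. This leaves the question:

*How many samples does MLMC DR $Q$-learning really need?*

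### 1.1 Our Contributions

Write $H=(1-\gamma)^{-1}$. The table lists model-free bounds for KL uncertainty, omitting logarithms and the factor $|S||A|\epsilon^{-2}$.

| Work | Method | Radius | Bound |
|---|---|---|---|
| S. Wang et al. (2023) | MLMC | $O(p_\wedge)$ | $H^5p_\wedge^{-6}\delta^{-4}$ |
| Y. Wang et al. (2024) | MLMC with capped levels | any fixed | $H^5p_\wedge^{-2}$ |
| S. Wang et al. (2024) | variance reduction | $O(p_\wedge)$ | $H^4p_\wedge^{-3}$ |
| Theorems 4.3(a), 5.1 | MLMC, fixed $g$, shared levels | $O(p_\wedge)$ | $H^{3+\theta}$, tight |
| Theorems 4.3(b), 5.1 | MLMC, tuned $g$ | $O(p_\wedge)$ | $H^4$, tight |

Our upper bounds cover every accuracy $\epsilon\in(0,H]$. The conjectured exponent $4$ is attained by tuning $g$, but no fixed $g$ attains it uniformly over instances. The value $g=5/8$ used by S. Wang et al. (2023) has exponent $3+\log_2(8/3)\approx4.415$.

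Their condition $1-e^{-\delta}\le p_\wedge/2$ can be relaxed to $1-e^{-\delta}\le\rho p_\wedge$ for any fixed $\rho<1$. At $\rho=1$ the mean-square error can be infinite, which disproves the conjecture that the condition can be dropped (Proposition 5.2).

### 1.2 Related Work

Robust dynamic programming is developed in Iyengar (2005), and the randomized estimator comes from Blanchet et al. (2019). Y. Wang et al. (2024) use $g=1/2$ with a cap on the level, which introduces bias. Our tuned $g$ is an unbiased counterpart of that choice. Jiao and Li (2026) study robust $Q$-learning for total variation sets.

Model-based methods store an empirical kernel and can use fewer samples. In our range of radii, Y. Wang et al. (2026) obtain $\tilde O(|S||A|H^3(1+\sqrt\delta H)\epsilon^{-2})$. As we do, they bound the noise by variances under worst-case transitions. Our tightness claims concern the MLMC algorithm, not the minimax rate over all algorithms.

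For classical $Q$-learning, Li et al. (2021) proved the rate $H^4\epsilon^{-2}$, with a lower bound for constant and rescaled linear stepsizes. We borrow their mechanism of overestimation between tied actions. Our upper bound implements the total-variance idea of Azar et al. (2013) by transforming the iterates. Related comparison arguments for classical $Q$-learning appear in Chen et al. (2026) and Peng (2026). Here the noise is heavy-tailed and the iterates are unbounded.

## 2 The Distributionally Robust Learning Problem

### 2.1 Formulation and Duality

The state, action and reward spaces $S$, $A$ and $R\subset[0,1]$ are finite. Other reward ranges follow by scaling. For each $z\in S\times A$, a simulator samples the reward law $\nu_z$ and the transition law $P_z$. Let $p_\wedge$ be the smallest positive mass of any of these laws, and let $d=|S||A|$.

We write $\mu[u]$ for an expectation and $\|\cdot\|$ for the sup norm. For $\delta>0$, put
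$$\sigma(\mu,u)=\min\{\mu'[u]:D_{\rm KL}(\mu'\|\mu)\le\delta\}.$$

**Lemma 2.1** (Hu and Hong, 2013, Theorem 1). *For a probability measure $\mu$ on a finite set,*
$$\sigma(\mu,u)=\sup_{\beta>0}\{-\beta\log\mu[e^{-u/\beta}]-\beta\delta\}.$$

In particular, $\sigma$ is convex in $\mu$.

### 2.2 The Robust $Q$-function

Let $v(Q)(s)=\max_aQ(s,a)$ and
$$\mathcal TQ(z)=\sigma(\nu_z,\mathrm{id})+\gamma\,\sigma(P_z,v(Q)).$$
This operator is monotone, and $\mathcal T(Q+t)=\mathcal TQ+\gamma t$ for constants $t$. It is therefore a $\gamma$-contraction. The learning target is its fixed point $Q^*$, which satisfies $0\le Q^*\le H$.

## 3 MLMC $Q$-Learning in Distributionally Robust RL

For $g\in(1/2,3/4)$, define
$$\theta=\log_2\frac1{1-g}\in(1,2),\qquad q=\frac\theta{\theta-1}>2,\qquad p_n=g\,2^{-\theta n}\quad(n\ge0).$$

**Definition 1.** Draw a level $N$ with law $(p_n)$. Given $N=n$, draw $X_1,\dots,X_{2^{n+1}}$ independently from $P$. Let $\mu^O,\mu^E$ be the empirical laws of the odd and even samples, and let $\bar\mu$ be their average. Set
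$$\Delta_n=\sigma(\bar\mu,u)-\tfrac12\sigma(\mu^O,u)-\tfrac12\sigma(\mu^E,u),\qquad \hat\sigma(P,u)=u(X_1)+\Delta_N/p_N.$$

**Algorithm 1** (S. Wang et al., 2023). Start from $Q_0=0$. With deterministic stepsizes $\alpha_k\in[0,1]$ and fresh samples, update every $z$ by
$$Q_{k+1}(z)=(1-\alpha_k)Q_k(z)+\alpha_k\big[\hat\sigma(\nu_z,\mathrm{id})+\gamma\hat\sigma(P_z,v(Q_k))\big].$$

*Remark.* With *independent levels*, every $z$ draws its own two levels. With *shared levels*, the two levels of an iteration are common to all $z$, and the samples are independent given the levels. The pseudo-code of S. Wang et al. (2023) uses the first scheme, while their sup-norm moment calculation uses the second. We treat both, and Proposition 5.2(b) shows that the distinction matters.

An update costs $n(g)=4g/(2g-1)$ expected samples per pair. As in that paper, define
$$\mathrm{err}_k=(\mathbb E\|Q_k-Q^*\|^2)^{1/2},\qquad k^*(\epsilon)=\inf\{k\ge1:\mathrm{err}_k\le\epsilon\},\qquad n^*(\epsilon)=d\,n(g)\,k^*(\epsilon).$$

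## 4 Algorithm Complexity

Proofs are in the appendices.

**Assumption 1.** For fixed $\rho<1$ and $\bar g<3/4$, we have $1-e^{-\delta}\le\rho p_\wedge$ and $1/2<g\le\bar g$.

Unless stated otherwise, positive constants $c,C$ and those in $\asymp$ depend only on $\rho,\bar g$. They may change between occurrences. Define
$$\kappa=1+\delta p_\wedge^{1-\theta}\min\{H,p_\wedge^{-1}\},\qquad
B=\sqrt{\delta/p_\wedge}\times\begin{cases}q+\log d&\text{(shared levels)},\\ q\,d^{1/q}&\text{(independent levels)}.\end{cases}$$
Assumption 1 and the inequality $\min\{H,p_\wedge^{-1}\}\le H^{\theta-1}p_\wedge^{\theta-2}$ give
$$\delta\le Cp_\wedge,\qquad \kappa\le CH^{\theta-1}.\tag{1}$$

Let $W(Q)$ be the bracket in Algorithm 1, evaluated at $Q$, minus $\mathcal TQ$. Let
$$\Psi(Q)(z)=\min\{\mathrm{Var}_\mu(v(Q)):D_{\rm KL}(\mu\|P_z)\le\delta\}.$$

**Proposition 4.1.** *Under Assumption 1, fix $Q$ and $M\ge\max\{H,\|Q\|\}$. Then $\mathbb EW(Q)=0$, and for all $z$ and $x>0$,*
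$$\mathbb E\,W(Q)(z)^2\le C\kappa\big(\gamma\Psi(Q)(z)+M^2/H\big),\qquad
\mathbb P\big(\|W(Q)\|>(3+x)M\big)\le(CB/x)^q.$$

For $\alpha\in(0,1]$, put
$$L(\alpha)=2+\log(dH/\alpha),\qquad \omega(\alpha)=\sqrt{\kappa H\alpha L(\alpha)}+BH\alpha^{1/\theta}L(\alpha).$$
The function $\omega$ increases, and $\omega(\alpha)/\alpha$ decreases.

**Theorem 4.2.** *Under Assumption 1, there are $c_0,C>0$ such that the following hold for every $k$.*

*Constant stepsize: if $\alpha_k\equiv\alpha$ and $\omega(\alpha)\le c_0$, then*
$$\mathrm{err}_k\le CH\big(e^{-\alpha k/(3H)}+\omega(\alpha)\big).$$

*Rescaled linear stepsize: if $\alpha_k=4H/(k+k_0)$ for an integer $k_0\ge4H$, and $\omega(\alpha_0)\le c_0$, then*
$$\mathrm{err}_k\le CH\Big(\big(\tfrac{k_0}{k+k_0}\big)^3+\omega(\alpha_k)\Big).$$

**Theorem 4.3.** *Under Assumption 1, let $0<\epsilon\le H$ and $\Lambda=3+\log(dH^2/\epsilon)$. Either type of stepsize can be tuned to give the following bounds.*

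*(a) For fixed $g$, with $C_g$ also depending on $g$,*
$$n^*(\epsilon)\le C_g\Lambda^3d\left(\frac{\kappa H^4}{\epsilon^2}+\frac{B^\theta H^{1+2\theta}}{\epsilon^\theta}\right).$$
*In particular, with shared levels,*
$$n^*(\epsilon)\le C_g\Lambda^5\frac{|S||A|}{(1-\gamma)^{3+\theta}\epsilon^2}.\tag{2}$$

*(b) For $g=1-2^{-\Lambda/(\Lambda-1)}$ and either level scheme,*
$$n^*(\epsilon)\le C\Lambda^4\frac{|S||A|}{(1-\gamma)^4\epsilon^2}.\tag{3}$$

*The tunings for (2) and (3) do not depend on $\delta$ or $p_\wedge$.*

*Remark.* The number of samples per pair in (3) can be far below $1/p_\wedge$. Under Assumption 1, the adversary changes each probability by at most a constant factor, so very rare outcomes need not be observed.

## 5 Hard MDPs for MLMC $Q$-learning

### 5.1 Tied Actions

Take an absorbing state $y$ with reward $1$, and two states with reward $0$. These two move to $y$ with probabilities $1/H$ and $p\le1/H$, respectively, and otherwise stay in place. All actions are identical. Any further states are absorbing with reward $0$. For $H\ge2$, this MDP has $p_\wedge=p$.

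**Theorem 5.1.** *There are $c,H_0>0$ with the following property. Suppose Assumption 1 holds for this MDP, $H\ge H_0$ and $|A|\ge2$. For either level scheme and every deterministic stepsize sequence in $[0,1]$,*
$$k^*(\epsilon)\ge\frac{cH^4}{\epsilon^2}\quad\text{if }\epsilon\le cH,\qquad\qquad
k^*(\epsilon)\ge\frac{c\kappa H^4}{\epsilon^2}\quad\text{if }\epsilon\le cH^2\sqrt{\delta p}.$$

The first bound matches (3). For $p=1/H$ and $1-e^{-\delta}=\rho p$, the second is of order $H^{3+\theta}\epsilon^{-2}$ for all $\epsilon\le cH$, which matches (2).

### 5.2 Random Rewards

Now take one absorbing state with reward $0$. Every other state moves to it surely, under every action. The reward there is $1$ with probability $w$ and $1/2$ otherwise. Assume $|S|\ge2$.

**Proposition 5.2.** *Fix $g\in(1/2,3/4)$ and any deterministic stepsizes in $[0,1]$.*

*(a) If $w=1-e^{-\delta}\le1/2$, so that $p_\wedge=1-e^{-\delta}$, then $k^*(\epsilon)=\infty$ for all $\epsilon<1/2$.*

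*(b) Suppose $w=1/2$, $1-e^{-\delta}\le1/4$, and levels are independent. There is $c=c(g,\delta)>0$ such that $k^*(\epsilon)\ge c\,d^{\theta-1}\epsilon^{-\theta}$ whenever $d\ge1/c$ and $\epsilon\le1/4$.*

By (b), a bound nearly linear in $|S||A|$, including Theorem 4.5 of S. Wang et al. (2023), cannot hold for fixed $g$ with independent levels. The powers of $d$ and $\epsilon$ in (b) match the second term of Theorem 4.3(a).

## 6 Conclusion

The geometric parameter determines the worst-case horizon exponent of MLMC DR $Q$-learning. Once it is tuned, the algorithm has the complexity of classical $Q$-learning up to logarithms. We have shown that the refined factor $\kappa$ is necessary when $p_\wedge\le1-\gamma$. Its tightness for larger $p_\wedge$ is not proved here.

# Appendices

We write $\mathbb E_k$ for expectation given the first $k$ updates. Scalar functions and inequalities act entrywise. The weights $w_{ik}=\alpha_i\prod_{i<j<k}(1-\alpha_j)$ satisfy $\sum_{i<k}w_{ik}\le1$. Other auxiliary notation is local to its appendix.

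## A Proof of Theorems 4.2 and 4.3

We assume Proposition 4.1 here. A slightly curved transformation of the iterates creates a drift that offsets the variance of the noise.

Fix $M\ge H$, $0<\lambda\le1/(2M)$ and a sign $\iota\in\{1,-1\}$. Let $h(x)=x^2$ for $|x|\le M$, and $h(x)=2M|x|-M^2$ otherwise. Put $\phi(x)=x+\iota\lambda h(x)$. Then $0\le\phi'\le2$, the function $\iota\phi$ is convex, and
$$\iota\phi(x+y)\le\iota\phi(x)+\iota\phi'(x)y+\min\{\lambda y^2,2|y|\}.\tag{4}$$

**Lemma A.1.** *If $\|Q\|\le M$, then $\iota[\phi(\mathcal TQ)-\mathcal T\phi(Q)]\le\lambda(H-\gamma\Psi(Q))$.*

*Proof.* Fix $z$, and write $V=v(Q)$, $r=\sigma(\nu_z,\mathrm{id})$ and $s=\sigma(P_z,V)$. We have $|r+\gamma s|\le M$. By convexity,
$$(r+\gamma s)^2\le(1-\gamma)(Hr)^2+\gamma s^2\le H+\gamma s^2.$$
Hence $\iota\phi(r+\gamma s)\le\iota(r+\gamma\phi(s))+\lambda H$. Since $v(\phi(Q))=\phi(V)$, it remains to show that
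$$\iota[\sigma(P_z,\phi(V))-\phi(s)]\ge\lambda\Psi(Q)(z).$$
For every $\mu$ in the ball, $\mu[\phi(V)]=\phi(\mu[V])+\iota\lambda\mathrm{Var}_\mu(V)$. If $\iota=1$, use $\mu[V]\ge s$ and minimize over $\mu$. If $\iota=-1$, take a $\mu$ with $\mu[V]=s$. ∎

**Lemma A.2.** *Suppose $\omega=\omega(\alpha)$ is below a sufficiently small constant. Run the algorithm from any $Q_0$ for $T\le4H/\alpha$ steps, with stepsizes in $[0,\alpha]$. With $\Pi_k=\prod_{j<k}(1-\alpha_j/H)$,*
$$\mathrm{err}_T\le\Pi_T\,\mathrm{err}_0+C\omega(H+\mathrm{err}_0).$$

*Proof.* By conditioning and Minkowski's inequality, we may take $Q_0$ deterministic. Set $L=L(\alpha)$ and
$$M_0=\max\{H,\|Q_0\|\},\quad M=4M_0,\quad \lambda=\frac{\sqrt{\kappa H\alpha L}}M\le\frac1{2M},\quad \tau=\min\{k:\|Q_k\|>M\}.$$

**Step 1: a pathwise bound.** Write $Q_{k+1}=\bar Q_k+\alpha_kW_{k+1}$, where $\bar Q_k=(1-\alpha_k)Q_k+\alpha_k\mathcal TQ_k$. For $k<\tau$, define
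$$J_{k+1}=\iota\phi'(\bar Q_k)W_{k+1}+\min\{\lambda\alpha W_{k+1}^2,2|W_{k+1}|\},\qquad \Sigma_k=\gamma\Psi(Q_k)+M^2/H.$$
For $k\ge\tau$, set both to zero.

Let $Z_k=\iota(\phi(Q_k)-Q^*)$, so that $Z_k\ge\iota(Q_k-Q^*)$. Monotonicity and the shift property give $\iota(\mathcal T\phi(Q_k)-Q^*)\le\gamma\max Z_k$. By (4), convexity of $\iota\phi$ and Lemma A.1, for $k<\tau$,
$$Z_{k+1}\le(1-\alpha_k)Z_k+\alpha_k\big(\gamma\max Z_k+2\lambda M^2/H+J_{k+1}-\lambda\Sigma_k\big).$$

Let $\xi_k=\sum_{i<k}w_{ik}(J_{i+1}-\lambda\Sigma_i)$. Let $\Xi_k$ be the maximum of $\xi_k(z)_+$ over $z$ and both signs $\iota$. Then $y_k=\max(Z_k-\xi_k)$ obeys
$$y_{k+1}\le(1-\alpha_k/H)y_k+\alpha_k(\Xi_k+2\lambda M^2/H),\qquad y_0\le\mathrm{err}_0+\lambda M^2.$$
Unrolling this for both signs gives, for all $k\le\min\{\tau,T\}$,
$$\|Q_k-Q^*\|\le\Pi_k\mathrm{err}_0+M_0Y,\qquad M_0Y:=3\lambda M^2+\alpha\sum_{j<T}\Xi_j+\max_{j\le T}\Xi_j.\tag{5}$$

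**Step 2: the noise.** For $k<\tau$, Proposition 4.1 gives $\mathbb E_kW_{k+1}^2\le\kappa'\Sigma_k$, where $\kappa'=C\kappa\ge1$. Since $|J_{k+1}|\le4|W_{k+1}|$ and $\alpha\kappa\le\omega^2$ is small,
$$\mathbb E_kJ_{k+1}\le\lambda\Sigma_k/2,\qquad \mathbb E_kJ_{k+1}^2\le16\kappa'\Sigma_k.$$
Let $t\ge32\kappa'/\lambda$, which is at least $64M$. The standard inequality $e^{\min\{x,1\}}\le1+x+x^2$ yields
$$\mathbb E_i\exp\big(\min\{sJ_{i+1},1\}-s\lambda\Sigma_i\big)\le1\qquad(0\le s\le1/t).$$
For fixed $k$, apply this successively with $s=w_{ik}/(\alpha t)$, and use Markov's inequality.

The truncation at step $i$ is active only if $i<\tau$ and $\|W_{i+1}\|>\alpha t/(4w_{ik})$. This threshold is at least $t/4\ge16M$, so the event has probability at most $(C_1BMw_{ik}/(\alpha t))^q$. Also $\sum_i(w_{ik}/\alpha)^q\le1/\alpha$. Therefore
$$\mathbb P(\Xi_k>\alpha ty)\le2de^{-y}+\alpha^{-1}(C_1BM/t)^q.$$
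Using the common threshold $t/4$ for all $k$ gives
$$\mathbb P\big(\max_{k\le T}\Xi_k>\alpha ty\big)\le2dTe^{-y}+T(C_1BM/t)^q.$$

Put $t_0=32\kappa'/\lambda+C_1BM\alpha^{-1/q}$, and let $\bar q\in(2,q]$ be the value of $q$ at $\bar g$. For $x\ge1$, choose $y=\log(2dT)+\bar q\log x$. Take $t=xt_0$ in the first bound and $t=4Hxt_0$ in the second. Both probabilities are then at most $2x^{-\bar q}$. Integrating,
$$\|\Xi_k\|_{L^2}\le C\alpha t_0L,\qquad \big\|\max_k\Xi_k\big\|_{L^2}\le CH\alpha t_0L.$$
Since $\alpha T\le4H$ and $1-1/q=1/\theta$, we obtain $\mathbb EY^2\le C\omega^2$.

**Step 3: removing the stopping time.** On $\{\tau\le T\}$, (5) gives $4M_0<\|Q_\tau\|\le(3+Y)M_0$. Thus $Y>1$ and $\|Q_\tau\|\le4YM_0$. Consequently,
$$\mathbb E[\|Q_\tau\|^2;\tau\le T]\le\pi M_0^2,\qquad \pi:=C\omega^2\le1/2.$$
This estimate is uniform over starting points and over the remaining stepsizes.

Let $\tau_1=\tau$, and let $\tau_{j+1}$ be the first later time at which $\|Q_k\|>4\|Q_{\tau_j}\|$. The strong Markov property gives $\mathbb E[\|Q_{\tau_j}\|^2;\tau_j\le T]\le\pi^jM_0^2$. For the last $\tau_j\le T$, we have $\|Q_T-Q^*\|\le5\|Q_{\tau_j}\|$. Hence
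$$\mathbb E[\|Q_T-Q^*\|^2;\tau\le T]\le50\pi M_0^2.$$
Combine this with (5) on $\{\tau>T\}$, and use $M_0\le H+\mathrm{err}_0$. ∎

**Proof of Theorem 4.2.** Initially $\mathrm{err}_0\le H$. For a constant stepsize, use blocks of length $\lceil2H/\alpha\rceil\le3H/\alpha$, on which $\Pi\le e^{-2}$. For small $c_0$, each block multiplies the error by at most $e^{-1}$ and adds at most $CH\omega(\alpha)$.

For the rescaled linear stepsize, use the blocks $2^jk_0\le k+k_0<2^{j+1}k_0$. Lemma A.2 applies with $\alpha=2^{-j}\alpha_0$ and $\Pi\le1/16$. Block $j$ multiplies the error by at most $1/8$ and adds at most $CH\omega(2^{-j}\alpha_0)$. These added terms decrease by a factor of at most $2$ per block, so their accumulated contribution is at most a constant times the last one.

In both cases, one more application of Lemma A.2 handles the final incomplete block. ∎

**Proof of Theorem 4.3.** In (a), constants may depend on $g$. In (b), $q=\Lambda$ and $\theta\le3/2$. Put $x=\epsilon/H$ and
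$$1/\alpha(x)=C_2\big[\kappa H\Lambda/x^2+(BH\Lambda/x)^\theta\big].$$
Since $\kappa\le CH$ and $B\le C\Lambda d$, we have $L(\alpha(x))\le C\Lambda\log C_2$. Thus $\omega(\alpha(x))\le CxC_2^{-1/2}\log C_2$. For large $C_2$, this is an arbitrarily small multiple of $x$. The same holds with $x$ replaced by $1$ and $\Lambda$ unchanged.

By Theorem 4.2, the constant stepsize $\alpha(x)$ reaches error $\epsilon$ within $CH\Lambda/\alpha(x)$ steps. The rescaled linear stepsize with $k_0=\lceil4H/\alpha(1)\rceil$ needs at most $CH/\alpha(x)$ steps, because $\alpha(x)\le x\alpha(1)$. This proves the first bound.

For (2) and (3), replace $\kappa$ and $B$ in the tuning by upper bounds that involve neither $\delta$ nor $p_\wedge$.

For (2), use $\kappa\le CH^{\theta-1}$ and $B\le C\Lambda$, and note that
$$H^{1+2\theta}\epsilon^{-\theta}=H^{1+\theta}x^{-\theta}\le H^{3+\theta}\epsilon^{-2}.$$

For (3), $\theta-1=1/(\Lambda-1)$ gives $\kappa\le C$, $B\le C\Lambda$ and $(\Lambda^2H/x)^{\theta-1}\le C$. Hence $1/\alpha(x)\le C\Lambda^2H/x^2$. Finally, $n(g)\le C\Lambda$. ∎

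## B Analysis of the $\Delta$ Operator

Let Assumption 1 hold, and let $P$ be one of the nominal laws, restricted to its support. Lemmas B.1 and B.3 are proved in Appendix E.

**Lemma B.1.** *If $D_{\rm KL}(\mu\|P)\le\delta$, then $c\le d\mu/dP\le C$. In particular, $\mathrm{Var}_\mu(u)\ge c\,\mathrm{Var}_P(u)$ for all $u$.*

Convexity of $\sigma$ gives $\Delta_n\le0$. If $u$ is constant, the estimator is exact. Otherwise, put
$$V=\mathrm{Var}_P(u),\qquad K=(\max u-\min u)^2/V\in[4,4/p_\wedge].$$

**Lemma B.2.** *We have $\mathbb E\hat\sigma(P,u)=\sigma(P,u)$. Moreover, for all $n\ge0$ and $x>0$,*
$$\mathbb E\Delta_n^2\le C\delta V\min\{1,K^24^{-n}\},\qquad
\mathbb P\big(|\Delta_n|>C\sqrt{\delta V}K2^{-n}x\big)\le16e^{-x}.$$

*Proof.* The divergence from $P$ of the law proportional to $e^{-tu}P$ is continuous in $t$ and vanishes at $t=0$. Its limit as $t\to\infty$ is
$$-\log P(u=\min u)\ge-\log(1-p_\wedge)>\delta.$$
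Choose $t$ at which it equals $\delta$, and write the resulting density as $e^\ell$. The claims are invariant under increasing affine changes of $u$, so assume $u=-\ell$.

By Lemma B.1, $\|\ell\|\le C$. Put $f=\ell e^\ell-e^\ell+1$. Then $P[f]=\delta$ and, pointwise,
$$f\asymp e^\ell-1-\ell\asymp(e^\ell-1)^2\asymp\ell^2.$$
The exponential is bi-Lipschitz on bounded intervals, and $\ell$ takes both signs. It follows that
$$P[\ell^2]\asymp\delta,\qquad V\asymp\mathrm{Var}_P(e^\ell)\asymp\delta,\qquad K\asymp\|\ell\|^2/\delta.\tag{6}$$

Define
$$\Phi_\mu(s)=s\log\mu[e^{\ell/s}]+s\delta,\qquad F(\mu)=\inf_{s>0}\Phi_\mu(s)=-\sigma(\mu,u).$$
We have $\mu[\ell]\le F(\mu)\le\Phi_\mu(1)$. In particular,
$$G(\mu):=\delta+\mu[e^\ell]-1-F(\mu)\ge0.$$
Let $\mathrm{dev}(\mu)$ be the largest value of $|\mu[\psi]-P[\psi]|$ over the four functions
$$\psi\in\{\ell/\sqrt\delta,\ (e^\ell-1)/\sqrt\delta,\ \ell^2/\delta,\ f/\delta\}.$$

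**Lemma B.3.** *For every probability measure $\mu\ll P$, we have $G(\mu)\le C\delta\min\{\mathrm{dev}(\mu),\mathrm{dev}(\mu)^2\}$.*

By (6), each of the four functions satisfies $\|\psi\|\le CK$ and $P[\psi^2]\le CK$. Let $\mu_m$ be the empirical law of $m$ samples. By Bernstein's inequality, with probability at least $1-8e^{-x}$,
$$\mathrm{dev}(\mu_m)\le C\big(\sqrt{Kx/m}+Kx/m\big).$$
Lemma B.3 then gives
$$\mathbb P\big(G(\mu_m)>C\delta Kx/m\big)\le8e^{-x}.\tag{7}$$
Affine terms cancel in $\Delta_n$, so
$$|\Delta_n|=\tfrac12G(\mu^O)+\tfrac12G(\mu^E)-G(\bar\mu).$$
Since $G\ge0$, (7) proves the tail bound. Integrating it gives $\mathbb E\Delta_n^2\le C\delta^2K^24^{-n}$.

For the other moment bound, $F(\mu)\ge\mu[\ell]$ implies, for every $s\ge1$,
$$|\Delta_n|\le F(\bar\mu)-\bar\mu[\ell]\le s\delta+C\bar\mu[\ell^2]/s.$$
Taking $s=\max\{1,\sqrt{\bar\mu[\ell^2]/\delta}\}$ gives $\mathbb E\Delta_n^2\le C\delta^2$.

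Finally, $\sum_n\mathbb E|\Delta_n|<\infty$, so telescoping gives $\mathbb E\hat\sigma=-\lim_n\mathbb EF(\mu_{2^n})$. By (7), $\mathbb EF(\mu_m)=\delta-\mathbb EG(\mu_m)\to\delta$. This limit equals $F(P)$, since $G(P)=0$. ∎

## C Proof of Proposition 4.1

Unbiasedness follows from Lemma B.2. For the variance, split the sum over levels at $2^n=K$:
$$\mathrm{Var}(\hat\sigma)\le2V+2\sum_n\frac{\mathbb E\Delta_n^2}{p_n}\le CV(1+\delta K^\theta).$$
If $\|u\|\le M$, then $VK\le4\min\{V/p_\wedge,M^2\}$. Therefore
$$VK^\theta\le16p_\wedge^{1-\theta}\min\{H,p_\wedge^{-1}\}(V+M^2/H),$$
and $\mathrm{Var}(\hat\sigma)\le C\kappa(V+M^2/H)$. For rewards, $V\le1\le M^2/H$. For transitions, $V\le C\Psi(Q)(z)$ by Lemma B.1. This proves the variance bound.

For the tail, the terms of $W$ other than the two corrections $\Delta_N/p_N$ total at most $3M$ in absolute value. Also $\sqrt{\delta V}K\le4M\sqrt{\delta/p_\wedge}$.

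Consider $j$ pairs that share a level $N$. By Lemma B.2 and a union bound, their largest $|\Delta_N|/p_N$ is stochastically dominated by
$$CM\sqrt{\delta/p_\wedge}\;2^{(\theta-1)N}(\log(16j)+\mathcal E),$$
where $\mathcal E$ is an independent standard exponential variable. For all $y>0$, we have $\mathbb P(2^{(\theta-1)N}>y)\le y^{-q}$, and $\|\mathcal E\|_{L^q}\le q$. Conditioning on $\mathcal E$ shows that the display exceeds $xM/2$ with probability at most
$$\big(C\sqrt{\delta/p_\wedge}\,(q+\log j)/x\big)^q.$$
For shared levels, take $j=d$. For independent levels, take $j=1$ and sum over the $d$ pairs. Adding the probabilities for the two corrections finishes the proof. ∎

## D Proof of the Lower Bounds

Let $\chi(w)=\sigma(\mathrm{Bernoulli}(w),\mathrm{id})$. This function is convex and satisfies $0\le\chi(w)\le w$, so it is nondecreasing.

### D.1 Proof of Theorem 5.1

Consider a state $x$ that moves to $y$ with probability $w\in\{1/H,p\}$. The values $Q_k(y,a)=Q_k(y)$ do not depend on $a$. Put
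$$U_k(a)=Q_k(y)-Q_k(x,a),\qquad m_k=\min_aU_k(a).$$
The estimator commutes with nondecreasing affine changes of $u$. By induction, $U_k\ge0$ and
$$U_{k+1}(a)=(1-\alpha_k)U_k(a)+\alpha_k(1+\gamma m_k\zeta_{k,a}),\qquad U_0=0.$$
Here
$$\zeta_{k,a}=1-\hat\sigma(P_{x,a},\mathbf 1_y)=\mathbf 1\{X_1=x\}+|\Delta_N|/p_N\ge0.$$
These variables are exchangeable in $a$, independent of the past, and have mean $1-\chi(w)$.

Let $\gamma'=\gamma(1-\chi(w))$ and $H'=(1-\gamma')^{-1}\in[H/2,H]$. The Bellman equation gives $Q^*(y)-Q^*(x,a)=H'$. We take $H_0\ge4$.

**Lemma D.1.** *Suppose $\mathbb P(|\zeta_{k,1}-\zeta_{k,2}|\ge b)\ge\pi$. If $\mathrm{err}_T\le\epsilon\le c\min\{H,\pi bH^2\}$, then $T\ge c\pi b^2H^5/\epsilon^2$.*

*Proof.* Let $G_k=U_k(1)-m_k\ge0$ and $\Gamma_k=\prod_{j=k}^{T-1}(1-\alpha_j/H')$. Taking conditional expectations in the recursion gives
$$\mathbb E_k[H'-U_T(1)]=\Gamma_k(H'-U_k(1))+\gamma'\sum_{j=k}^{T-1}\alpha_j\Gamma_{j+1}\mathbb E_kG_j.\tag{8}$$
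By hypothesis, $\mathbb E|H'-U_T(a)|\le2\epsilon$. At $k=0$ both terms on the right are nonnegative, so each is at most $2\epsilon$. In particular, $\Gamma_0\le1/2$.

Let $k_1$ be the last index with $\Gamma_{k_1}\le1/2$. Put $I=\{k_1,\dots,T-1\}$ and $\mathsf a=\sum_I\alpha_k$. Then $\Gamma_{k_1}\ge1/4$ and $\mathsf a\ge H'/2\ge H/4$. From (8),
$$\sum_I\alpha_k\mathbb EG_k\le16\epsilon,\qquad \mathbb E|H'-U_k(1)|\le16\epsilon\quad(k\in I).\tag{9}$$

Put $D_k=U_k(1)-U_k(2)$. Exchangeability gives $\mathbb E|D_k|\le2\mathbb EG_k$. Let $\eta=1024\epsilon/H$ and
$$\Omega_k=\{|D_k|\le\eta,\ m_k\ge H'/2\}.$$
By Markov's inequality, (9) and $\epsilon\le cH$,
$$\sum_I\alpha_k\mathbb P(\Omega_k^c)\le\frac{32\epsilon}\eta+\frac{32\epsilon(\mathsf a+1)}{H'}\le\frac{\mathsf a}4.$$
The stepsizes smaller than $H/(16T)$ sum to at most $\mathsf a/4$. Therefore
$$\sum_{k\in I:\ \alpha_k\ge H/(16T)}\alpha_k\mathbb P(\Omega_k)\ge H/8.\tag{10}$$

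Let $\varphi(s)=\sqrt{s^2+\eta^2}-\eta$, which is nonnegative, convex and $1$-Lipschitz. For $|s|\le\eta$,
$$\tfrac12\varphi(s+t)+\tfrac12\varphi(s-t)-\varphi(s)\ge c\min\{|t|,t^2/\eta\}.$$
For $|t|\le\eta$, this follows from $\varphi''\ge c/\eta$ on $[-2\eta,2\eta]$. Convexity in $t$ extends it to larger $|t|$.

Now $D_{k+1}=(1-\alpha_k)D_k+\alpha_k\gamma m_k(\zeta_{k,1}-\zeta_{k,2})$, and the last term is conditionally symmetric. Hence
$$\mathbb E\varphi(D_{k+1})\ge\mathbb E\varphi(D_k)-\alpha_k\mathbb E|D_k|+c\pi\,\mathbb P(\Omega_k)\min\{\alpha_kHb,(\alpha_kHb)^2/\eta\}.$$
Sum over $I$, and use (9), (10) and $\mathbb E\varphi(D_T)\le4\epsilon$. This gives
$$36\epsilon\ge c\pi H^2\min\{b,\ H^3b^2/(T\epsilon)\}.$$
Since $\epsilon$ is a sufficiently small multiple of $\pi bH^2$, the minimum cannot be $b$. Rearranging proves the lemma. ∎

It remains to choose $b$ and $\pi$. In both cases below, we also require all samples of action $2$ to equal $x$, so that $\zeta_{k,2}=1$. Under either level scheme, this has conditional probability at least $c$.

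**The state with $w=1/H$.** With probability at least $c/H$, action $1$ draws $N=0$, $X_1=y$ and $X_2=x$. By Pinsker's inequality,
$$\zeta_{k,1}=\big(1/2-\chi(1/2)\big)/g\le\sqrt{2\delta}\le1/2$$
for large $H_0$. Lemma D.1 with $b=1/2$ and $\pi=c/H$ gives the first bound.

**The state with $w=p$.** By Taylor's theorem, the divergence of $\mathrm{Bernoulli}(s-t)$ from $\mathrm{Bernoulli}(s)$ is $t^2/(2s'(1-s'))$ for some $s'\in[s-t,s]$. Thus
$$s-\chi(s)=(1+o(1))\sqrt{2\delta s}\qquad\text{as }s\to0\text{ and }\delta/s\to0.$$
Choose $m=2^n$ with $mp\in(c_1/2,c_1]$. By (1), the approximation is as accurate as we wish at $s=1/m$ and $s=1/(2m)$ if we take $c_1$ small and then $H_0$ large.

With probability at least $cp_n\asymp p^\theta$, action $1$ draws level $n$ and exactly one $y$, which is not the first sample. On this event,
$$|\Delta_n|=\tfrac12\chi(1/m)-\chi(1/(2m))\ge\tfrac14\sqrt{\delta/m},$$
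because $1-1/\sqrt2>1/4$. We may therefore take $b=c\sqrt{\delta p}\,p^{-\theta}$ and $\pi=cp^\theta$.

Lemma D.1 gives $k^*(\epsilon)\ge c\delta p^{1-\theta}H^5/\epsilon^2$ for $\epsilon\le cH^2\sqrt{\delta p}$. Here $\kappa=1+\delta p^{1-\theta}H$, so combining this with the first bound proves the second. ∎

### D.2 Proof of Proposition 5.2

At a nonabsorbing pair, $Q^*(z)\ge1/2$ and
$$Q_T(z)=\sum_{i<T}w_{iT}\hat R_{i,z}.$$
The $\hat R_{i,z}$ are copies of $(1+\hat\sigma(\mathrm{Bernoulli}(w),\mathrm{id}))/2$, independent over $i$. Let $w^O,w^E$ be the two empirical means at level $n$.

**(a)** Here $\chi=0$ on $[0,w]$. For small $t>0$, Lemma 2.1 with $e^{-1/\beta}=t/2$ gives
$$\chi(w+t)\ge-\beta\log\frac{1-w-t/2}{1-w}\ge\frac t{2\log(2/t)}.$$
By the central limit theorem, the event $\{w^O\ge w+2^{-n/2},\ w^O+w^E\le2w\}$ has probability bounded below for large $n$. Hence $\mathbb E\Delta_n^2\ge c_w2^{-n}/n^2$ for large $n$, and $\sum_n\mathbb E\Delta_n^2/p_n=\infty$.

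So $\hat R\notin L^2$. If some $w_{iT}$ is positive, independence implies $Q_T(z)\notin L^2$. Otherwise $Q_T(z)=0$, and the error is at least $1/2$.

**(b)** Constants here may depend on $g$ and $\delta$. By the implicit function theorem, $\chi$ is smooth near $1/2$. The dual objective with the optimal $\beta>0$ touches $\chi$ from below at $1/2$ and has positive second derivative in $w$. Thus $\chi''(1/2)>0$.

For large $n$, with probability at least $c$, both empirical means are near $1/2$ and differ by at least $2^{-n/2}$. Then $|\Delta_n|\ge c2^{-n}$. An independent copy $\hat R'$ equals $1$ with probability at least $g/4$. Consequently,
$$\mathbb P(|\hat R-\hat R'|>t)\ge c\min\{1,t^{-q}\}\qquad(t>0).\tag{11}$$

Suppose $\mathrm{err}_T\le\epsilon\le1/4$. Unbiasedness forces $\sum_iw_{iT}\ge1/2$. Lévy's inequality (Ledoux and Talagrand, 1991, Proposition 2.3) states that independent symmetric random vectors satisfy
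$$\mathbb P\big(\max_j\|Y_j\|>t\big)\le2\,\mathbb P\big(\|\textstyle\sum_jY_j\|>t\big).$$
Apply it to the difference of two independent runs, whose summands are independent over $(i,z)$. With Markov's inequality, this gives
$$\mathbb P\big(\max_{i,z}w_{iT}|\hat R_{i,z}-\hat R'_{i,z}|>8\epsilon\big)\le1/2.$$
By independence, the individual probabilities sum to at most $\log2$. There are at least $d/2$ nonabsorbing pairs, so (11) yields
$$d\sum_i\min\{1,(w_{iT}/8\epsilon)^q\}\le C.$$
For large $d$, no minimum equals $1$. Jensen's inequality gives $\sum_iw_{iT}^q\ge2^{-q}T^{1-q}$. Hence $T^{q-1}\ge cd\epsilon^{-q}$, which is the claim because $1/(q-1)=\theta-1$. ∎

## E Proof of Technical Lemmas

### E.1 Proof of Lemma B.1

Let $r(y)=\mu(y)/P(y)$. The divergence is a sum of the nonnegative terms $P(y)(r\log r-r+1)(y)$. Hence $r\log r-r+1\le\delta/p_\wedge\le C$, and $r\le C$.

For the lower bound, put $\rho'=(1+\rho)/2$ and choose $\beta$ with $1-e^{-1/\beta}=\rho'$. Assumption 1 gives $\delta\le-\log(1-\rho P(y))$. Lemma 2.1 applied to $\mathbf 1_y$ then yields
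$$\mu(y)\ge\beta\log\frac{1-\rho P(y)}{1-\rho'P(y)}\ge\beta(\rho'-\rho)P(y).$$
The variance claim follows from $\mathrm{Var}_\mu(u)=\min_t\mu[(u-t)^2]$. ∎

### E.2 Proof of Lemma B.3

Write $D=\mathrm{dev}(\mu)$. Since $F(\mu)\ge\mu[\ell]$,
$$G(\mu)\le\delta+\mu[e^\ell-1-\ell]\le C\delta(1+D).$$
This proves the claim when $D$ exceeds any fixed positive constant. We may therefore assume that $D$ is small.

Put $x=\mu[e^\ell]-1$, so that $|x|\le\sqrt\delta D\le1/2$. Differentiating, and using $\mu[\ell e^\ell]=\mu[f]+x$, gives
$$\Phi_\mu'(1)=\delta-\frac{\mu[f]}{1+x}+\log(1+x)-\frac x{1+x}.$$
Since $|\mu[f]-\delta|\le\delta D$, we get $|\Phi'_\mu(1)|\le C\delta D$.

Next, $\Phi_\mu''(s)=s^{-3}\mathrm{Var}_{\mu_s}(\ell)$, where $\mu_s\propto e^{\ell/s}\mu$. For $s\in[1/2,3/2]$, the density $d\mu_s/d\mu$ is bounded below by a constant. By (6),
$$\mathrm{Var}_\mu(\ell)\ge V-C\delta D\ge c\delta.$$
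Hence $\Phi''_\mu\ge c\delta$ on that interval.

For small $D$, the derivative $\Phi'_\mu$ therefore changes sign there. By convexity, the global minimum lies in the interval, and
$$\Phi_\mu(1)-F(\mu)\le\frac{\Phi_\mu'(1)^2}{2c\delta}\le C\delta D^2.$$
Finally,
$$G(\mu)=x-\log(1+x)+\Phi_\mu(1)-F(\mu)\le C\delta D^2.\qquad∎$$
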